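\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{thm*}{Theorem}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\title{A Simpler Analysis for Stochastic Bandits \\ with Adversarial Corruptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the high-probability regret bound of Gupta, Koren and Talwar for stochastic bandits with adversarial corruptions. It applies to their BARBAR algorithm with its original parameters, and it never keeps track of when the corruptions occur. The proof consists of one tail bound, one induction and one geometric series.
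\end{abstract}

\section{Introduction}

We revisit stochastic multi-armed bandits whose feedback can be altered by an adversary. With clean feedback, algorithms such as UCB \citep{auer} have regret logarithmic in the horizon. \citet{lykouris} introduced the corrupted model and showed that a logarithmic bound survives, multiplied by the amount of corruption. \citet{gkt} then made this dependence additive, with an algorithm called BARBAR that has since been adapted to many other settings.

BARBAR takes a few lines to state, but its analysis takes several pages. Much of the work goes into following the corruption of each epoch as its influence decays through the later ones. Is this accounting necessary? We show that it is not. One may charge the adversary's \emph{entire} budget to \emph{every} epoch and still obtain the same regret bound.

\subsection{The model}

There are $K$ arms, and the mean reward of arm $i$ falls short of that of the best arm $i^\star$ by a gap $\Delta_i$. In each of $T$ rounds the player pulls an arm, pays its gap as regret, and sees its reward. An adaptive adversary may change the rewards before each pull. The total size of the changes is $C$, which the player is not told. Section~\ref{sec:setup} gives the details.

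\subsection{Our results}

Our contribution is a new proof of the following result.

\begin{thm*}[Theorem~\ref{thm:main}, informal; due to \citealp{gkt}]
With high probability, BARBAR has regret $O(KC)+\wt O\big(\sum_{i\ne i^\star}1/\Delta_i\big)$, where $\wt O$ hides logarithmic factors.
\end{thm*}

The algorithm, the adversary, the failure probability and the logarithmic factors are all those of the original theorem.

Here is the idea. Epoch $m$ of BARBAR has a scale $s$, proportional to $4^m$. The epoch lasts at least $s$ rounds, so even the whole budget moves an estimate by only $O(C/s)$. Corruption can therefore hide the gap of arm $i$ only while $s=O(C/\Delta_i)$. On the other hand, no arm is allotted more than $s$ pulls in the epoch. As the scales grow geometrically, all of the affected epochs \emph{together} give arm $i$ only $O(C/\Delta_i)$ pulls, at a cost of $O(C)$.

Once the timing of the corruptions is forgotten, a single two-sided estimate on the gaps suffices, and it propagates from one epoch to the next in a few lines. We also treat sampling noise and corruption noise as one martingale, whose tail we bound from scratch. Section~\ref{sec:compare} lists the parts of the original argument that disappear.

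\subsection{Related work}

The closest work is \citet{gkt}. From it we take the algorithm, the observation on epoch lengths (Lemma~\ref{lem:epochs}), the form of the good event, and the bound on the largest lower confidence estimate. All of these facts are proved below. Their analysis rests on a discounted sum of per-epoch corruption rates. The same device is used by \citet{li} for linear bandits and by \citet{xu} for combinatorial bandits.

Better bounds on the expected regret are known for other algorithms. \citet{xu} and \citet{hu} modify BARBAR to remove the factor $K$ from the corruption term. Tsallis-INF \citep{zimmert} removes a logarithm as well, and \citet{lee} give a streamlined proof of its stochastic and adversarial guarantees. For Gaussian rewards, \citet{jin} obtain the optimal leading constant. These theorems do not imply the one proved here, which holds with high probability and in terms of the realized value of $C$.

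Our ingredients have precedents. Allowing for the full budget in every confidence interval is standard when $C$ is known to the algorithm (\citealp{lykouris}; \citealp[Section~4.2]{gkt}); we do so in the analysis only. One step of \citet{li} compares the length of an epoch with $C$ divided by the gap, although their proof keeps the discounted rates and their corruption term has a factor $\log T$. Comparing estimated and true regrets up to a constant factor, by induction over epochs, is familiar from contextual bandits \citep{agarwal,simchi}. Our tail bound is the usual exponential-moment calculation behind Freedman-type inequalities (see, e.g., \citealp{beygelzimer}).

\section{Setup: Stochastic Bandits with Corrupted Feedback}
\label{sec:setup}

Let $K,T\ge2$. Arm $i\in[K]$ has a reward distribution on $[0,1]$ with mean $\mu_i$. Fix an arm $i^\star$ of largest mean $\mu^\star$, and put $\Delta_i=\mu^\star-\mu_i$, so that $\Delta_{i^\star}=0$. Round $t$ has three steps:
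\begin{enumerate}
\item[(i)] A fresh reward vector $R^t\in[0,1]^K$ is drawn from these distributions.
\item[(ii)] Knowing $R^t$ and the whole past, the adversary chooses $\wt R^t\in[0,1]^K$.
\item[(iii)] Using past observations and fresh randomness, the player selects $i_t$ and sees $\wt R^t_{i_t}$.
\end{enumerate}
The (pseudo-)regret and the corruption level are the random variables
\[
\regret(T)=\sum_{t=1}^T\Delta_{i_t},
\qquad
C=\sum_{t=1}^T\|\wt R^t-R^t\|_\infty .
\]

\paragraph{Remarks.}
Write $\Ex_t$ for expectation given everything before round $t$. We use two properties of the protocol: $\Ex_t[R_i^t]=\mu_i$, and, given the past, $i_t$ is independent of $(R^t,\wt R^t)$. So that no epoch is cut short, we let the game continue after round $T$ without corruption. This changes neither $\regret(T)$ nor $C$.

\section{The BARBAR Algorithm and Its Analysis}

Algorithm~\ref{alg:barbar} is the algorithm of \citet{gkt}. It keeps an estimate $\Delta_i^m$ of each gap, samples arms in proportion to the inverse squares of the estimates, and recomputes the estimates after each epoch. The nominal epoch length $N_m$ need not be an integer, and we allow it to be rounded either way.

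\begin{algorithm}[ht]
\caption{BARBAR \citep{gkt}, with confidence $\delta\in(0,1)$ and horizon $T$}
\label{alg:barbar}
\begin{algorithmic}[1]
\STATE Let $\lambda=1024\ln(\frac{8K}{\delta}\log_2T)$, and $\Delta_i^0=1$ for every arm $i$.
\FOR{$m=1,2,\ldots$}
\STATE Let $n_i^m=\lambda(\Delta_i^{m-1})^{-2}$ and $N_m=\sum_i n_i^m$.
\STATE Let $E_m$ consist of the next $\lfloor N_m\rfloor$ (or $\lceil N_m\rceil$) rounds.
\STATE In each round of $E_m$, pull arm $i$ with probability $n_i^m/N_m$.
\STATE Let $r_i^m$ be the total reward observed from arm $i$ during $E_m$, divided by $n_i^m$.
\STATE Let $r_\star^m=\max_j\{r_j^m-\frac1{16}\Delta_j^{m-1}\}$ and $\Delta_i^m=\max\{2^{-m},\,r_\star^m-r_i^m\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}
\label{thm:main}
Except with probability $\delta$, Algorithm~\ref{alg:barbar} satisfies
\[
\regret(T)\le 342\,KC+\sum_{i:\Delta_i>0}\frac{9\lambda\log_2T}{\Delta_i}
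=O\Bigg(KC+\sum_{i:\Delta_i>0}\frac{\log T}{\Delta_i}\log\Big(\frac K\delta\log T\Big)\Bigg).
\]
\end{thm}

We first identify the scale of an epoch.

\begin{lem}
\label{lem:epochs}
For all $m\ge1$ and all $i$, we have $n_i^m\le\lambda4^{m-1}\le N_m$. The first $M=\lfloor\log_2T\rfloor$ epochs cover the first $T$ rounds.
\end{lem}

\begin{proof}
For $m\ge1$, an arm $j$ attaining $r_\star^m$ has $r_\star^m-r_j^m<0$, so $\min_i\Delta_i^m=2^{-m}$. The same equality holds for $m=0$. Hence $\max_i n_i^m=\lambda4^{m-1}$ for all $m\ge1$. In particular, $N_M\ge1024\cdot4^{M-1}>2^{M+1}>T$.
\end{proof}

Let $\tilde n_i^m$ count the pulls of arm $i$ in epoch $m$. We charge the whole budget to every epoch by defining
\[
\eps_m=\frac{C+1}{\lambda4^{m-1}}\qquad(m\ge0),
\]
where the extra $1$ pays for rounding. Let $\cE$ be the event that, for all $1\le m\le M$ and all $i$,
\begin{equation}
\label{eq:good}
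|r_i^m-\mu_i|\le\eps_m+\frac{\Delta_i^{m-1}}{16}
\qquad\text{and}\qquad
\tilde n_i^m\le2n_i^m .
\end{equation}

\begin{lem}
\label{lem:conc}
The event $\cE$ has probability at least $1-\delta$.
\end{lem}

\begin{proof}
Fix $m$ and $i$, and condition on a history before epoch $m$ in which $\Delta_i^{m-1}\le2$. Put $n=n_i^m$, $q=n/N_m$ and $\theta=\Delta_i^{m-1}/32$. Then $\theta\le1/16$, $\theta^2n=\lambda/1024$ and $q|E_m|\le n+1$. For $t\in E_m$, let $Y_t=\mathbf 1\{i_t=i\}$ and
\[
X_t=(Y_t-q)\wt R_i^t+q(R_i^t-\mu_i).
\]
Clearly $|X_t|\le2$. Given the past, $Y_t$ has mean $q$ and is independent of both rewards, so $\Ex_t[X_t]=0$ and $\Ex_t[X_t^2]\le q(1-q)+q^2=q$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we get $\Ex_t[e^{\pm\theta X_t}]\le e^{\theta^2q}$. Iterating over the epoch and applying Markov's inequality,
\begin{equation}
\label{eq:tail}
\Pr\Big[\Big|\sum_{t\in E_m}X_t\Big|>2\theta n\Big]
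\le2e^{\theta^2(n+1)-2\theta^2n}
\le4e^{-\lambda/1024}
\le\frac{\delta}{2KM}.
\end{equation}
By the definition of $X_t$,
\begin{equation}
\label{eq:decomp}
r_i^m-\mu_i=\frac1n\sum_{t\in E_m}X_t
+\frac1{N_m}\Big(\sum_{t\in E_m}(\wt R_i^t-R_i^t)+(|E_m|-N_m)\mu_i\Big).
\end{equation}
In absolute value, the second term is always at most $(C+1)/N_m\le\eps_m$, and the first is at most $2\theta=\Delta_i^{m-1}/16$ outside the event in \eqref{eq:tail}. This is the first half of \eqref{eq:good}. The bound \eqref{eq:tail} also holds with $Y_t-q$ in place of $X_t$ (replace all rewards and $\mu_i$ by $1$). This gives the second half: $\tilde n_i^m\le q|E_m|+2\theta n\le n(1+1/N_m+1/8)\le2n$.

By a union bound, with probability at least $1-\delta$, \eqref{eq:good} holds for every $m\le M$ and $i$ with $\Delta_i^{m-1}\le2$. On this event the proviso is always met, by induction. Indeed $\Delta_i^0=1$, and if \eqref{eq:good} holds for all arms in epoch $m$, then $0\le r_j^m\le\tilde n_j^m/n_j^m\le2$ for all $j$, whence $\Delta_i^m\le2$ for all $i$.
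\end{proof}

The remainder of the argument is deterministic. One estimate on the gaps is all that we need.

\begin{lem}
\label{lem:gaps}
On $\cE$, for all $0\le m\le M$ and all $i$,
\[
|\Delta_i^m-\Delta_i|\le u_i^m:=\max\{\Delta_i/2,\;2^{-m},\;16\eps_m\}.
\]
\end{lem}

\begin{proof}
For $m=0$ we have $|1-\Delta_i|\le1\le u_i^0$. Let $m\ge1$ and write $u=u_i^m$. Going back one epoch multiplies each term of the maximum by at most $4$, so $u_{i^\star}^{m-1}\le u_i^{m-1}\le4u$. By induction,
\[
\Delta_{i^\star}^{m-1}\le4u
\qquad\text{and}\qquad
\Delta_i^{m-1}\le\Delta_i+4u\le6u .
\]
By \eqref{eq:good}, every term of the maximum defining $r_\star^m$ is at most $\mu^\star+\eps_m$, and the term of $i^\star$ is at least $\mu^\star-\eps_m-\Delta_{i^\star}^{m-1}/8$. As $\eps_m\le u/16$, it follows that
\[
|(r_\star^m-r_i^m)-\Delta_i|
\le|r_\star^m-\mu^\star|+|r_i^m-\mu_i|
\le\Big(\frac u{16}+\frac{4u}8\Big)+\Big(\frac u{16}+\frac{6u}{16}\Big)=u .
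\]
So $r_\star^m-r_i^m$ lies in $[\Delta_i-u,\Delta_i+u]$. Its maximum with $2^{-m}$ does too, because $2^{-m}\le u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume $\cE$, and fix an arm with $\Delta_i>0$. For $0\le m<M$, if $\Delta_i^m\ge\Delta_i/2$ then $n_i^{m+1}\le4\lambda/\Delta_i^2$. Otherwise
\[
|\Delta_i^m-\Delta_i|>\Delta_i/2>\Delta_i^m\ge2^{-m},
\]
so Lemma~\ref{lem:gaps} forces $16\eps_m>\Delta_i/2$. Together with Lemma~\ref{lem:epochs}, this says
\[
n_i^{m+1}\le\lambda4^m<\frac{128(C+1)}{\Delta_i}.
\]
The numbers $\lambda4^m$ below this threshold sum to at most $4/3$ times the threshold. Therefore
\[
\sum_{m=1}^Mn_i^m\le\frac{4\lambda M}{\Delta_i^2}+\frac{171(C+1)}{\Delta_i}.
\]
Since $\tilde n_i^m\le2n_i^m$,
\[
\regret(T)\le\sum_{i:\Delta_i>0}\Delta_i\sum_{m=1}^M\tilde n_i^m
\le\sum_{i:\Delta_i>0}\Big(\frac{8\lambda M}{\Delta_i}+342(C+1)\Big).
\]
The theorem follows from $342\le\lambda M/\Delta_i$ and Lemma~\ref{lem:conc}.
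\end{proof}

\section{Better Bounds for Special Cases}

The proof uses the definition of $C$ just once, to bound the sum of the corruptions in \eqref{eq:decomp}. Theorem~\ref{thm:main} therefore holds, with the same proof, when $C$ is replaced by
\[
\bar C=\max_{m\le M}\,\max_{i\in[K]}\Big|\sum_{t\in E_m}(\wt R_i^t-R_i^t)\Big|\le C .
\]
Only the worst arm in the worst epoch matters, and corruptions of opposite sign cancel. For instance, if the adversary spends at most $B$ in each epoch, the corruption term is $O(KB)$ however many epochs are attacked. If the total change to each arm is $O(C/K)$, the term is $O(C)$.

\section{Discussion}

\subsection{Comparison with the original proof}
\label{sec:compare}

The proof of \citet{gkt} uses six lemmas and two quoted concentration inequalities. Each of its three stages becomes simpler here.

\paragraph{Concentration.}
Their Lemmas 3 and 4 split the observed reward into a clean part and a corrupted part. The first is handled by a Chernoff bound, and the second by a Freedman-type inequality with a random variance that depends on the adversary. The split is unnecessary. Corrupted rewards lie in $[0,1]$ too, so the whole noise has conditional variance at most $q$ per round, whatever the adversary does.

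\paragraph{Gap estimates.}
Their Lemmas 5--7 bound $r_\star^m$, then bound $\Delta_i^m$ from above by induction, and then deduce a lower bound. The last two are expressed through the discounted rate $\rho_m=\sum_{s\le m}2C_s/(8^{m-s}N_s)$, where $C_s$ is the corruption in epoch $s$. Lemma~\ref{lem:gaps} replaces all three, and needs neither $C_s$ nor $\rho_m$.

\paragraph{Summation.}
Their final step treats three cases for each arm and epoch, and then exchanges a double sum over epochs to recover $C$ from the rates $\rho_m$. Here the epochs in which a gap is badly underestimated all lie below one threshold, and a single geometric series covers them.

\medskip
The shorter proof also deals with two points that the original passes over. One is the rounding of $N_m$. The other is that $r_i^m$, being normalized by the expected number of pulls, can exceed $1$. The inequality $n_i^m\ge\lambda$ used in the original concentration argument is thus not automatic. \citet{hu}, who credit \citet{lu} with noticing the issue, change the algorithm by clipping $r_i^m$. The last paragraph of the proof of Lemma~\ref{lem:conc} shows that no change is needed.

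\subsection{Open questions}

No analysis of BARBAR can remove the factor $K$ in general \citep[Appendix~B]{gkt}. The variants that remove it \citep{xu,hu} give extra pulls to the apparently best arm, and the cost of those pulls must be bounded separately. We do not know whether their guarantees can be recovered in full by an equally short argument that ignores the timing of the corruptions.

\end{document}
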